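# The Qubit–Query Trade-off for Sparse Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of function value queries in sparse convex optimization depends on the number of qubits. The objective is convex and $L$-smooth in the Euclidean norm, the accuracy is $\varepsilon$, and $\kappa=L/\varepsilon$ is at most the dimension $d$. An algorithm has $S$ qubits, at least logarithmically many. Its classical memory and the input register of the oracle are not counted.

For the vector domain (the $\ell_1$ ball or the simplex), we give an algorithm with $\tilde O(\sqrt{d/S}+\sqrt{d\kappa}/S+\sqrt\kappa)$ queries and prove that the first two terms are necessary. The query complexity is therefore $\tilde\Theta(\sqrt{d/S}+\sqrt{d\kappa}/S)$ whenever $S\le\max\{\sqrt d,d/\kappa\}$. The classical complexity is $\tilde\Theta(d)$, the price of a single gradient.

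For the matrix domain (the nuclear norm ball in $\mathbb R^{d\times d}$), the complexity is $\tilde\Theta(d\kappa/S)$ if the gradient vanishes at the optimum and $S\le d\sqrt\kappa$. Logarithmically many qubits thus give up to a quadratic advantage over vectors, and at most a polylogarithmic one in this matrix setting.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal D}f(x),\tag{1}$$

where $f$ is smooth and convex and is available only through its values. The domain $\mathcal D$ is the $\ell_1$ ball, the simplex or the nuclear norm ball. These constraints underlie sparse regression, mixture estimation and matrix completion. The Frank–Wolfe (FW) method [16] solves (1) in $O(\kappa)$ iterations, where $\kappa=L/\varepsilon$. Over vectors, an iteration needs the extreme coordinate of the gradient, and finite differences find it with about $d$ function values.

A quantum computer can shorten this step in two ways. It can search the coordinates in superposition, as Chen and de Wolf did for Lasso [9]. It can also obtain the whole gradient from one query by Jordan's algorithm [17].

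He and Lui [15] developed both options for general smooth objectives. Their first algorithm makes $\tilde O(\kappa\sqrt d)$ queries and keeps only an index and a few numbers in superposition. Their second makes $O(\kappa)$ queries but keeps all $d$ coordinates in superposition, which is a heavy demand when $d$ is large. They prove no lower bounds. This leaves the following question.

*How much query advantage in sparse convex optimization can a given number of qubits buy?*

**Contributions.** We answer this question with upper and lower bounds that match up to logarithms in the ranges stated below. Throughout, $f$ is $L$-smooth in the Euclidean norm, $16\le\kappa\le d$, and qubits are counted as in Definition 1. Table 1 lists the bounds.

For the vector domain:

- We give an $S$-qubit algorithm with $\tilde O(\sqrt{d/S}+\sqrt{d\kappa}/S+\sqrt\kappa)$ queries (Theorem 1). It searches the coordinates only polylogarithmically many times in the whole run, whereas FW searches in every iteration.
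- Every $S$-qubit algorithm needs $\tilde\Omega(\sqrt{d/S}+\sqrt{d\kappa}/S)$ queries, even with dense query points (Theorem 2). The bounds match for $S\le\max\{\sqrt d,d/\kappa\}$. In this range the cost falls like $1/S$ until $S=\kappa$. After that it falls like $1/\sqrt S$ and depends on the accuracy only through logarithms.
- The classical complexity is $\tilde\Theta(d)$ (Theorem 3). This is a factor $\kappa$ below the FW baseline used in [15].

For the matrix domain:

- If the gradient vanishes at the optimum and $S\le d\sqrt\kappa$, the complexity is $\tilde\Theta(d\kappa/S)$. The speedup over classical algorithms with logarithmic word length is then $\tilde\Theta(S)$. Theorem 4 also gives an upper bound for a nonzero gradient.

The algorithm rests on one observation. Between two nearly optimal points, the gradient moves by only $O(\sqrt{L\varepsilon})$ in Euclidean norm. Hence only $O(\kappa)$ of its coordinates move by more than $\varepsilon$, and random directional derivatives reveal them without any search. Among the other coordinates, only the best $O(\kappa)$ at a fixed anchor point matter. The lower bounds come from splitting $f$ between two parties, so that a query becomes a short quantum conversation.

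We count queries and qubits, not running time. Our algorithms replace the linear step of FW by a regularized one, which is computed classically. The rates in [15] are stated with the curvature constant $C_f\le4L$. Our upper bounds use $L$ itself and do not cover functions for which only $C_f$ is bounded.

Section 2 fixes the model and describes a classical accelerated routine. Sections 3 and 4 treat vectors and matrices, and Section 5 lists open problems. Appendix A discusses related work and the sources of our techniques. Appendix B contains the proofs.

**Table 1.** Total function value queries for $\kappa\le d$, with logarithmic factors omitted. Qubits are counted as in Definition 1.

| Domain | Algorithm or bound | Qubits | Queries |
|---|---|---|---|
| $\ell_1$ ball, simplex | FW with finite differences [16] | 0 | $d\kappa$ |
| | **Theorem 3 (tight)** | 0 | $d$ |
| | FW with quantum search [15] | logarithmic | $\kappa\sqrt d$ |
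| | FW with Jordan's algorithm [15] | $d$ | $\kappa$ |
| | Accelerated gradient, Jordan's algorithm on $S$ coordinates at a time | $S\le d$ | $d\sqrt\kappa/S$ |
| | **Theorem 1** | $S$ | $\sqrt{d/S}+\sqrt{d\kappa}/S+\sqrt\kappa$ |
| | **Theorem 2 (lower bound)** | $S$ | $\sqrt{d/S}+\sqrt{d\kappa}/S$ |
| Nuclear ball, $\nabla f(x^*)=0$ | **Theorem 4 (tight)** | $S\le d\sqrt\kappa$ | $d\kappa/S$ |

## 2 Preliminaries

### 2.1 Notations and Assumptions

The domain $\mathcal D$ is the simplex $\Delta_d$, the unit $\ell_1$ ball in $\mathbb R^d$, or the unit nuclear norm ball in $\mathbb R^{d\times d}$. We use three norms:

- $\|\cdot\|_2$ is the Euclidean or Frobenius norm;
- $\|\cdot\|$ is the $\ell_1$ or nuclear norm, so that $\|\cdot\|_2\le\|\cdot\|$;
- $\|\cdot\|_\circ$ is its dual, the $\ell_\infty$ or operator norm.

Let $x^*$ be a minimizer and $f^*=f(x^*)$. An algorithm *solves* (1) if, for every admissible $f$, it outputs $x\in\mathcal D$ with $f(x)-f^*\le\varepsilon$ with probability at least $2/3$.

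**Assumption 1.** The function $f$ is convex on the whole space, and $\|\nabla f(x)-\nabla f(y)\|_2\le L\|x-y\|_2$ for all $x,y$. Also $f(0)=0$, and the entries of $\nabla f(0)$ are at most $G$ in absolute value, where $G\ge L$.

**Assumption 2.** The dimension $d$ exceeds an absolute constant, and $16\le\kappa\le d$.

Put $\lambda=\log_2(dG/\varepsilon)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\lambda$, which is the only place where $G$ enters. Assumption 1 gives the standard inequality

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ \ge\ \frac1{2L}\|\nabla f(y)-\nabla f(x)\|_2^2.\tag{2}$$

### 2.2 Algorithms with Bounded Quantum Memory

**Definition 1.** An *$S$-qubit algorithm* has a quantum memory of $S$ qubits and unrestricted classical memory, randomness and computation. Between queries, it may perform any quantum operation with finitely many classical outcomes.

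To make a query, it chooses a point $x(i)$ for every basis state $i$ of an address register. The choice is a function of its classical memory. It then applies

$$|i\rangle|w\rangle\longmapsto|i\rangle|w+f(x(i))\rangle.$$

Both registers belong to the $S$ qubits. Coordinates and values have fixed-point formats of at most $S$ bits, chosen by the algorithm. The value of $f$ is rounded, and addition is modular.

This is the function value oracle of [15], except that we do not charge for writing down $x(i)$. Such a charge would cost every algorithm at least $d$ qubits. The convention fits objectives, such as least squares, that can be evaluated in small space by requesting coordinates one at a time. It can only strengthen a lower bound.

We assume $S\ge C\lambda$ for a large absolute constant $C$, so that a few numbers fit in memory.

### 2.3 A Classical Accelerated Phase

Our algorithms work in phases, each of which halves the optimality gap. A phase runs on the simplex or the nuclear norm ball. The $\ell_1$ ball will be reduced to the simplex.

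Put $c=8e\ln d$. We use three standard facts, which are verified in Appendix B.1.

- **(F1)** There is a function $\psi_0:\mathcal D\to[0,c]$ that is $1$-strongly convex with respect to $\|\cdot\|$. On the simplex, it can be chosen with values in $[0,c/8]$ and partial derivatives in $[0,c/4]$.
- **(F2)** Martingale differences $\xi_s$ satisfy $\mathbb E\max_t\|\sum_{s\le t}\xi_s\|_\circ^2\le c\sum_s\mathbb E\|\xi_s\|_\circ^2$.
- **(F3)** If $v$ has independent uniform $\pm1$ entries, then $\mathbb E[\langle u,v\rangle v]=u$ and $\mathbb E\|\langle u,v\rangle v-u\|_\circ^2\le\omega\|u\|_2^2$. Here $\omega=4$ for vectors and $\omega=O(d)$ for matrices.

> **Algorithm 1: One phase**
>
> **Input:** an anchor $\tilde x\in\mathcal D$, a gap bound $E$, an estimate $\bar g$ of $\nabla f(\tilde x)$, and a regularizer $\psi$.
>
> 1. Within this phase, replace $L$ by $\max\{L,E\}$. Set
> $$K=L/E,\quad T=\lceil64\sqrt{2cK}\rceil,\quad\alpha=64/T,\quad\tau=1/T,$$
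> $$\eta=1/(2L\alpha),\quad m=\lceil2^{17}c\,\omega T\rceil,\quad\theta=2^{-12}E.$$
> 2. Let $y_0=\tilde x$ and $z_0=\arg\min_{\mathcal D}\psi$.
> 3. For $t=0,\dots,T-1$:
>    - Let $x_t=\alpha z_t+\tau\tilde x+(1-\alpha-\tau)y_t$, and write $u_t=\nabla f(x_t)-\nabla f(\tilde x)$.
>    - Draw fresh random signs $v_1,\dots,v_m$. From directional derivatives at $x_t$ and $\tilde x$, compute $\hat u_t$ within $\theta$ of $\frac1m\sum_l\langle u_t,v_l\rangle v_l$ in the norm $\|\cdot\|_\circ$.
>    - Let $z_{t+1}=\arg\min_{z\in\mathcal D}\ \psi(z)+\eta\sum_{s\le t}\langle\bar g+\hat u_s,z\rangle$.
>    - Let $y_{t+1}=x_t+\alpha(z_{t+1}-z_t)$.
> 4. Output $\bar y=\frac1T\sum_{t=1}^Ty_t$.

**Lemma 1.** Suppose that $f(\tilde x)-f^*\le E$ and $\|\bar g-\nabla f(\tilde x)\|_\circ\le\theta$. Suppose also that $\psi:\mathcal D\to[0,c]$ is $1$-strongly convex with respect to $\|\cdot\|$. Then $\bar y\in\mathcal D$, and

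$$\mathbb Ef(\bar y)-f^*\le\frac E{16},\qquad\frac1T\sum_{t<T}\mathbb E\|u_t\|_2^2\le16LE.$$

The proof is in Appendix B.2. A phase uses $\tilde O(\omega K)$ directional derivatives, in $\tilde O(\sqrt K)$ batches.

## 3 The Trade-off over Vectors

### 3.1 Quantum Algorithm with Sparsity Constraints

**Parallel derivatives.** Jordan's algorithm, applied on a subspace, evaluates about $S$ directional derivatives in one query.

**Lemma 2.** Let $x\in\mathcal D$ be classical, and let $v_1,\dots,v_p$ have entries in $\{0,\pm1\}$. Each $v_l$ is either classical or the unit vector named by an index register. Suppose that $p$, $\varepsilon/\theta$ and $1/\delta$ are at most $2^{O(\lambda)}$.

There is a unitary circuit with one query and $O(p\lambda)$ qubits that has the following property. For every basis state of the index registers, it returns all the numbers $\langle\nabla f(x),v_l\rangle$ within $\theta$, with probability at least $1-\delta$.

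**Selecting the best coordinates.** The $p$ index registers can run $p$ searches side by side.

**Lemma 3.** Let $x\in\Delta_d$ and $k,p\le d$, and let $\theta,\delta$ be as in Lemma 2. There is an algorithm with $O(p\lambda)$ qubits and $\tilde O(\sqrt{d/p}+\sqrt{dk}/p)$ queries that achieves the following with probability at least $1-\delta$:

1. It fixes a vector $\bar g$ with $\|\bar g-\nabla f(x)\|_\infty\le\theta$.
2. It finds a set $W$ of $k$ smallest entries of $\bar g$, together with their values.

Afterwards, any $p$ entries of $\bar g$ can be read with two more queries and error probability $\delta$.

The proofs are in Appendices B.3 and B.4.

**Screening the other coordinates.** Algorithm 1 appears to need all of $\bar g$. To avoid this, we put a small linear penalty on the coordinates outside $W$. Such a coordinate can receive weight only if its gradient entry has moved substantially since the anchor. The estimates $\hat u_t$ tell us when that happens.

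> **Algorithm 2: Optimization over the simplex with $S$ qubits**
>
> 1. Let $\tilde x=e_1$, $E=4G$ and $p=\min\{d,\lfloor S/(C\lambda)\rfloor\}$.
> 2. While $E>\varepsilon$, perform $O(\lambda)$ independent runs of the following steps.
>    - Apply Lemma 3 at $\tilde x$, with $k=\min\{d,\lceil2^{29}K\rceil\}$ and $K,\theta$ as in Algorithm 1.
>    - Run Algorithm 1 with $\psi(z)=\psi_0(z)+\frac{3c}4\sum_{j\notin W}z_j$, taking the directional derivatives from Lemma 2.
>    - After computing $\hat u_t$, permanently *flag* every $j$ with $\eta\,|\sum_{s\le t}\hat u_{s,j}|>c/8$. Abort the run if $k<d$ and at least $k$ coordinates are flagged.
>    - Read $\bar g_j$ for the newly flagged $j$. Compute $z_{t+1}$ using only the coordinates that are flagged or lie in $W$.
>
>    Evaluate $f$ within $E/8$ at the outputs of the runs. Replace $\tilde x$ by the best output, and halve $E$.
> 3. Output $\tilde x$.

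**Lemma 4.** Suppose that $f(\tilde x)-f^*\le E$ and that the quantum subroutines make no error. With probability at least $1/2$, a run does not abort and its output satisfies $f(\bar y)-f^*\le E/4$.

**Query analysis.** Adding up the costs of the phases gives our upper bound.

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, an $S$-qubit algorithm solves (1) over the simplex or the $\ell_1$ ball with

$$\tilde O\Big(\sqrt{\frac dS}+\frac{\sqrt{d\kappa}}S+\sqrt\kappa\Big)$$

queries. Its output has $O(\kappa+\lambda)$ nonzero coordinates.

The proofs are in Appendices B.5 and B.6.

### 3.2 Lower Bounds

We use two results on quantum communication. In both, Alice holds $a\in\{0,1\}^d$ and Bob holds $b\in\{0,1\}^d$, viewed as sets. Shared entanglement and error $1/3$ are allowed.

- **(C1)** Deciding whether $a\cap b=\emptyset$ with $r$ messages requires $\Omega(d/(r\operatorname{polylog}r))$ qubits of communication [7].
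- **(C2)** For $1\le k\le d/2$, deciding whether $|a\cap b|\ge k$ requires $\Omega(\sqrt{dk})$ qubits of communication [21].

**Lemma 5.** Let $f(x)=f_A(x)-\beta\langle b,x\rangle$, where Alice knows $f_A$, Bob knows $b\in\{0,1\}^d$, and $\beta$ is public. With shared randomness, they can simulate any $S$-qubit algorithm with $Q\ge1$ queries exactly. The simulation uses $O(Q)$ messages and $O(QS)$ qubits of communication, and both parties learn the output.

**Theorem 2 (Lower bound).** Under Assumptions 1 and 2, every $S$-qubit algorithm that solves (1) over the simplex or the $\ell_1$ ball makes

$$\tilde\Omega\Big(\sqrt{\frac dS}+\frac{\sqrt{d\kappa}}S\Big)$$

queries in the worst case. This holds even for objectives of the form $\mu\|x\|_2^2-\langle g,x\rangle$ with $\mu\ge0$.

The proofs are in Appendices B.7 and B.8. The term $\sqrt\kappa$ of Theorem 1 is dominated when $S\le\max\{\sqrt d,d/\kappa\}$, so the two theorems match in that range. Solving for $S$ gives another form of the result.

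**Corollary 1.** Under the same assumptions, let $Q\ge\lambda^{C'}\sqrt\kappa$ for a large absolute constant $C'$. The least number of qubits with which $Q$ queries suffice is

$$\tilde\Theta\Big(1+\frac d{Q^2}+\frac{\sqrt{d\kappa}}Q\Big).$$

In particular, the $\tilde O(d)$ qubits of Jordan's algorithm are necessary for a polylogarithmic number of queries when $\kappa$ is polylogarithmic. This is so even though the solution is sparse.

### 3.3 The Classical Baseline

**Theorem 3.** Under Assumptions 1 and 2, a randomized classical algorithm solves (1) over the simplex or the $\ell_1$ ball with $\tilde O(d)$ function values, using $O(\lambda)$-bit words. Every randomized classical algorithm needs $\Omega(d/\log d)$ values, even if points and values are exact real numbers.

The proof is in Appendix B.9. In the range where Theorems 1 and 2 match, the quantum advantage is therefore a factor $\tilde\Theta(\min\{\sqrt{dS},\,S\sqrt{d/\kappa}\})$.

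## 4 The Trade-off over Matrices

An extreme point of the $\ell_1$ ball is named by $O(\log d)$ bits. An extreme point of the nuclear norm ball needs about $d$ numbers, and this rules out a gain of the search type.

**Theorem 4.** Let $\mathcal D$ be the nuclear norm ball and let Assumptions 1 and 2 hold. Suppose that a bound $H\ge\|\nabla f(x^*)\|_2$ is known.

1. An $S$-qubit algorithm solves (1) with
$$\tilde O\Big(\frac dS\Big(\kappa+\frac{H^2}{\varepsilon^2}\Big)+\sqrt\kappa\Big)$$
queries. A classical algorithm achieves the same bound with $S$ replaced by $1$.
2. Every $S$-qubit algorithm that solves (1) needs $\Omega(d\kappa/S)$ queries, even if $H=0$.

Hence the complexity is $\tilde\Theta(d\kappa/S)$ when $H^2\le L\varepsilon$ and $S\le d\sqrt\kappa$.

The proof is in Appendix B.10. The case $H=0$ includes noiseless matrix completion with a feasible ground truth. A classical algorithm with $O(\lambda)$-bit words is an $O(\lambda)$-qubit algorithm, so part 2 also shows that the classical bound is tight when $H^2\le L\varepsilon$.

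The matrix algorithms of [15] start from a gradient that is already stored in quantum-accessible memory. Theorem 4 concerns the whole optimization from function values, so the two bounds measure different costs.

## 5 Conclusion and Future Work

For Euclidean-smooth objectives over the $\ell_1$ ball and the simplex, with $\kappa\le d$, we determined the number of qubits needed for every query budget above $\tilde O(\sqrt\kappa)$. We also determined the classical complexity, and the trade-off over the nuclear norm ball when the gradient at the optimum is small.

Our vector bounds do not match for $S>\max\{\sqrt d,d/\kappa\}$, where Theorem 1 gives $\tilde O(\sqrt\kappa)$ queries. Other open cases are $\kappa>d$, objectives with only a curvature bound, latent group norms, and the dependence on $H$ in Theorem 4. It would also be useful to add coherence time as a third resource.

## Appendix A: Extended Related Works

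**Quantum convex optimization.** Augustino et al. [4] run first-order methods on quantum gradient estimates, with all coordinates in superposition. Chen and de Wolf [9] prove upper and lower bounds for Lasso with queries to the entries of the data. Childs [10] and Augustino et al. [3] recently proved lower bounds that are nearly linear in the dimension for convex optimization at high accuracy. Those bounds place no limit on memory. In our regime, unlimited memory allows $\tilde O(\sqrt\kappa)$ queries, so a lower bound that grows polynomially with $d$ must use the limit on qubits.

**Classical ingredients.** Random directional derivatives were combined with $\ell_1$ geometry in [13], for unconstrained problems, and in [23], under sparsity assumptions on the gradient. In our setting the gradient can be large and dense even at the optimum. The anchor term in Algorithm 1, and the way it cancels the variance, come from [1, 19]. Lemma 1 adapts that analysis to random directions. The upper bound in Theorem 3 follows by combining these ideas.

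Discarding coordinates in advance is familiar from safe screening [12]. The rule in Algorithm 2 and its analysis in Lemma 4 are what let us run a phase from only $O(K)$ entries of the anchor gradient. The lower bound in Theorem 3 uses the argument of [2].

**Quantum ingredients.** Lemma 2 is Jordan's algorithm on a subspace. Lemma 3 uses the parallel search scheme of Grover and Radhakrishnan [14], with consistent rounding as in [22]. Our first two terms have the form of their bound for parallel coordinate queries. Theorem 2 shows that dense queries do no better when the number of qubits is limited. Simulating queries by communication goes back to [8], and the reduction in the number of measurement outcomes is as in [11].

## Appendix B: Proof Details

### B.1 Facts (F1)–(F3)

We cite the following from [5, 18]. For the $\ell_r$ and Schatten norms, $\frac12\|\cdot\|_{(r)}^2$ is $(r-1)$-strongly convex with respect to $\|\cdot\|_{(r)}$ when $1<r\le2$. It is $(r-1)$-smooth when $r\ge2$.

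**(F1).** Put $r=1+1/\ln d$. On the simplex, take $\psi_0(z)=e\ln d\sum_jz_j^r$. The bounds on its values and partial derivatives are immediate. Its Hessian is $\operatorname{diag}(e\,r\,z_j^{r-2})$. By Cauchy–Schwarz and concavity,

$$\|h\|_1^2\le\sum_jh_j^2z_j^{r-2}\cdot\sum_jz_j^{2-r}\le e\sum_jh_j^2z_j^{r-2},$$

which gives strong convexity. For matrices, take $\psi_0=\frac{e^2\ln d}2\|\cdot\|_{(r)}^2$ and use $\|\cdot\|_{(r)}\le\|\cdot\|\le e\|\cdot\|_{(r)}$.

**(F2).** Put $r=2\ln d$. Smoothness gives $\mathbb E\|\sum_s\xi_s\|_{(r)}^2\le(r-1)\sum_s\mathbb E\|\xi_s\|_{(r)}^2$. Now use $\|\cdot\|_\circ^2\le\|\cdot\|_{(r)}^2\le e\|\cdot\|_\circ^2$ and Doob's $L^2$ inequality.

**(F3).** Unbiasedness is immediate. Moreover,

$$\|\langle u,v\rangle v-u\|_\circ^2\le2\langle u,v\rangle^2\|v\|_\circ^2+2\|u\|_2^2.$$

For vectors, $\|v\|_\circ=1$. For matrices, apply Cauchy–Schwarz with $\mathbb E\langle u,v\rangle^4\le3\|u\|_2^4$ and the standard bound $\mathbb E\|v\|_\circ^4=O(d^2)$. ∎

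### B.2 Proof of Lemma 1

We have $\alpha+\tau\le1$ and $y_{t+1}=\alpha z_{t+1}+\tau\tilde x+(1-\alpha-\tau)y_t$. Hence all iterates lie in $\mathcal D$.

Write

$$\xi_t=\frac1m\sum_l\langle u_t,v_l\rangle v_l-u_t,\qquad\hat g_t=\bar g+\hat u_t=\nabla f(x_t)+\xi_t+e_t,$$

where $\|e_t\|_\circ\le2\theta$. Conditioned on the past, $\xi_t$ has mean zero. By (F2) and (F3),

$$\mathbb E[\|\xi_t\|_\circ^2\mid\text{past}]\le\frac{c\,\omega}m\|u_t\|_2^2.\tag{3}$$

Let $\ell_t(y)=f(x_t)+\langle\nabla f(x_t),y-x_t\rangle$ and $n_t=\|z_{t+1}-z_t\|$. Smoothness gives

$$f(y_{t+1})\le\ell_t(y_{t+1})+\tfrac12L\alpha^2n_t^2.$$

Since $\ell_t$ is affine,

$$\ell_t(y_{t+1})=\alpha\ell_t(x^*)+\tau\ell_t(\tilde x)+(1-\alpha-\tau)\ell_t(y_t)+\alpha\langle\nabla f(x_t),z_{t+1}-x^*\rangle.$$

We have $\ell_t\le f$ by convexity, and $\ell_t(\tilde x)\le f(\tilde x)-\|u_t\|_2^2/(2L)$ by (2). For the last term, Young's inequality gives

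$$\alpha\langle\nabla f(x_t),z_{t+1}-x^*\rangle\le\alpha\langle\hat g_t,z_{t+1}-x^*\rangle-\alpha\langle\xi_t,z_t-x^*\rangle+\frac{\|\xi_t\|_\circ^2}{2L}+\frac{L\alpha^2}2n_t^2+4\alpha\theta.$$

The second term on the right has mean zero. Put $h_t=\mathbb Ef(y_t)-f^*$. Using (3) and $c\omega/m\le\tau/2$, we obtain

$$h_{t+1}\le(1-\alpha-\tau)h_t+\tau h_0-\frac\tau{4L}\mathbb E\|u_t\|_2^2+\mathbb E\big[\alpha\langle\hat g_t,z_{t+1}-x^*\rangle+L\alpha^2n_t^2\big]+4\alpha\theta.\tag{4}$$

Next let $\Phi_t(z)=\psi(z)+\eta\sum_{s<t}\langle\hat g_s,z\rangle$, whose minimizer is $z_t$. By strong convexity,

$$\Phi_{t+1}(z_{t+1})\ge\Phi_t(z_t)+\tfrac12n_t^2+\eta\langle\hat g_t,z_{t+1}\rangle.$$

Sum over $t$ and use $\Phi_T(z_T)\le\Phi_T(x^*)$. Multiplying the result by $\alpha/\eta=2L\alpha^2$ yields

$$\sum_{t<T}\big[\alpha\langle\hat g_t,z_{t+1}-x^*\rangle+L\alpha^2n_t^2\big]\le2L\alpha^2c\le E.$$

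Now sum (4). Since $h_t\ge0$, $h_0\le E$, $\tau T=1$ and $4\alpha T\theta\le E$,

$$\frac{64}T\sum_{t=1}^Th_t+\frac1{4LT}\sum_{t<T}\mathbb E\|u_t\|_2^2\le4E.$$

Both claims follow, the first by convexity of $f$. ∎

### B.3 Proof of Lemma 2

Let $D\le d^2$ be the number of coordinates. Choose a power of two $R$ of order $DG$ such that $|\langle\nabla f(x),v_l\rangle|\le R/4$ for all $l$.

Put $p$ registers in uniform superposition over $n_l\in\{0,\dots,M-1\}$, where $M$ is a power of two. Query $f$ at $x+\sigma\sum_ln_lv_l$, where $\sigma$ is a small power of two. Prepare the value register in the Fourier state for which the query multiplies each basis state by $\exp(2\pi\mathrm if/(\sigma R))$.

By smoothness, the resulting phase differs from

$$\frac{2\pi f(x)}{\sigma R}+\frac{2\pi}R\sum_ln_l\langle\nabla f(x),v_l\rangle$$

by at most $\pi L\sigma Dp^2M^2/R$, plus rounding errors.

With this ideal phase, the registers are in a product of $p$ phase estimation states. Apply the inverse Fourier transform to each of them. Each number $\langle\nabla f(x),v_l\rangle$ is then obtained within $\theta$, except with probability $O(R/(M\theta))$.

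Choose $M$ so that these probabilities sum to at most $\delta/2$. Then choose $\sigma$ and the word length so that the total phase error is at most $\delta/4$. All of $\log M$, $\log(1/\sigma)$ and the word length are $O(\lambda)$. ∎

### B.4 Proof of Lemma 3

All error probabilities below are taken to be $2^{-\Theta(\lambda)}$, small enough for a union bound.

**A consistent oracle.** Write $g=\nabla f(x)$. Draw $\rho$ uniformly from $[0,\theta)$ and define

$$\bar g_j=\theta\lfloor(g_j+\rho)/\theta\rfloor.$$

Except with probability $\delta'$, every $g_j+\rho$ is at distance more than $\theta\delta'/(2d)$ from $\theta\mathbb Z$. In that case an estimate of $g_j$ with accuracy $\theta\delta'/(2d)$ determines $\bar g_j$.

Run Lemma 2 at that accuracy, add the rounded results to output registers, and run the circuit backwards. With two queries, this implements

$$|j_1,\dots,j_p\rangle|w_1,\dots,w_p\rangle\mapsto|j_1,\dots,j_p\rangle|w_1+\bar g_{j_1},\dots,w_p+\bar g_{j_p}\rangle$$

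up to an error $2^{-\Theta(\lambda)}$ in norm. Call one use of this map a *step*.

**Parallel selection.** Order the indices by the keys $(\bar g_j,j)$, which have $O(\lambda)$ bits. Split the indices at random into $p$ nearly equal blocks of size at most $N=\lceil d/p\rceil$. By a Chernoff bound, every block contains at most $k'=O(k/p+\lambda)$ of the $k$ smallest keys. It suffices to find the $k'$ smallest keys in each block and merge the lists. If $k'\ge N$, we read the blocks entirely.

Fix a block and a threshold. Grover search [6] finds one of $t$ unlisted keys below the threshold in $\tilde O(\sqrt{N/t})$ steps. It reports that there is none in $\tilde O(\sqrt N)$ steps. Repeating the search therefore lists $k'$ such keys, or all of them if there are fewer, in $\tilde O(\sqrt{Nk'})$ steps. Binary search over the threshold then finds the $k'$ smallest keys.

The lists are classical, so a block needs only $O(\lambda)$ qubits. All blocks advance in the same steps. The total number of steps is

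$$\tilde O(\sqrt{Nk'})=\tilde O\big(\sqrt{d/p}+\sqrt{dk}/p\big).\qquad∎$$

### B.5 Proof of Lemma 4

Consider the *ideal* run, which knows all of $\bar g$, minimizes over the whole simplex and never aborts. Its regularizer takes values in $[0,c]$, so Lemma 1 applies. By Markov's inequality, its output has gap at most $E/4$ with probability at least $3/4$.

If $k=d$, the actual run is the ideal one. Assume from now on that $k<d$.

**The runs agree until an abort.** The point $z_{t+1}$ minimizes $\psi_0(z)+\langle\Theta,z\rangle$, where

$$\Theta_j=\eta(t+1)\bar g_j+\eta\sum_{s\le t}\hat u_{s,j}+\frac{3c}4\mathbf 1[j\notin W].$$

While fewer than $k$ coordinates are flagged, some $i\in W$ is unflagged. Let $j\notin W$ be unflagged as well. Since $\bar g_j\ge\bar g_i$,

$$\Theta_j-\Theta_i\ge\frac{3c}4-\frac{2c}8=\frac c2.$$

The partial derivatives of $\psi_0$ lie in $[0,c/4]$. If $z_{t+1,j}$ were positive, moving weight from $j$ to $i$ would lower the objective. Hence $z_{t+1,j}=0$, and the restricted minimization returns the same point as the ideal one. The same argument shows that $z_0$ is supported on $W$.

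**An abort is unlikely.** We count the flags in the ideal run. From $T^2\le2^{14}cK$ and $\eta=T/(128L)$ we get

$$\eta T\le\frac{128c}E,\qquad\eta^2\le\frac c{LE}.$$

We have $\hat u_s=u_s+\xi_s+e'_s$ with $\|e'_s\|_\infty\le\theta$. The errors $e'_s$ contribute at most $\eta T\theta\le c/32$ to any of the sums tested for a flag.

For the noise, (F2), (3) and Lemma 1 give

$$\eta^2\,\mathbb E\max_t\Big\|\sum_{s\le t}\xi_s\Big\|_\infty^2\le\frac c{LE}\cdot\frac{c^2\omega}m\cdot16TLE\le2^{-13}c^2.$$

So with probability at least $7/8$, the noise also contributes at most $c/32$ to every such sum.

On this event, each flagged $j$ satisfies $\eta\sum_s|u_{s,j}|>c/16$. By Cauchy–Schwarz, the number of indices with this property is at most

$$(16\eta/c)^2\,T\sum_s\|u_s\|_2^2.$$

By Lemma 1, this quantity has expectation at most $2^8(128/E)^2\cdot16LE=2^{26}K$. It is therefore below $k$ with probability at least $7/8$.

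The total failure probability is at most $\frac14+\frac18+\frac18=\frac12$. ∎

### B.6 Proof of Theorem 1

**The simplex.** Initially,

$$f(e_1)-f^*\le2\|\nabla f(e_1)\|_\infty\le4G.$$

Suppose that the gap is at most $E$ at the start of a phase. By Lemma 4, one of the $O(\lambda)$ runs has gap at most $E/4$, except with probability $2^{-\Omega(\lambda)}$. The selected output then has gap at most $E/2$.

There are $O(\lambda)$ phases. The errors of the quantum subroutines are covered by a union bound. Hence the final gap is at most $\varepsilon$ with probability at least $2/3$.

In every phase $K\le\kappa$. One run makes the following queries:

- $\tilde O(\sqrt{d/p}+\sqrt{d\kappa}/p)$ for Lemma 3;
- $2T\lceil m/p\rceil=\tilde O(\sqrt\kappa+\kappa/p)$ for the directional derivatives;
- $O(T+k/p)$ for the flagged coordinates.

Since $\kappa\le d$ and $p=\tilde\Omega(\min\{S,d\})$, the stated bound follows.

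A phase adds $O(\max\{1,L/E\})$ coordinates to the support. These numbers sum to $O(\kappa+\lambda)$.

**The $\ell_1$ ball.** Apply the result to $F(y,y')=f(y-y')$ on $\Delta_{2d}$. This function is convex and $2L$-smooth. The map $(y,y')\mapsto y-y'$ takes $\Delta_{2d}$ onto the ball, and a query to $F$ is a query to $f$. ∎

### B.7 Proof of Lemma 5

Alice holds the quantum memory. We maintain the invariant that both parties know the classical memory. All random choices of the algorithm are taken from the shared randomness.

**Operations between queries.** Let the operation have completely positive parts $\mathcal I_1,\dots,\mathcal I_M$, with nonzero effects $P_1,\dots,P_M$ summing to the identity. The set

$$\Big\{\gamma\in\mathbb R^M_{\ge0}:\ \sum_i\gamma_iP_i=I\Big\}$$

is a polytope defined by at most $4^S$ real equations. Each of its vertices therefore has at most $4^S$ nonzero entries.

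The all-ones vector is a convex combination of vertices. The parties sample a vertex $\gamma$ from this combination, and Alice performs the operation with parts $\gamma_i\mathcal I_i$. On average over $\gamma$, this is the original operation. She announces the outcome with $2S$ bits.

**Queries.** Both parties know the points $x(i)$. A query takes four messages:

1. Alice sends the address register.
2. Bob writes $\langle b,x(i)\rangle$ exactly into a register of $O(S+\log d)=O(S)$ qubits, and sends both registers.
3. Alice adds the rounded value of $f(x(i))$ to her value register, and returns the other two registers.
4. Bob erases his register and returns the address.

Each message has $O(S)$ qubits, which proves the lemma. ∎

The lemma also holds for phase queries $|i\rangle\mapsto e^{\mathrm it(i)f(x(i))}|i\rangle$ with arbitrary real $t(i)$ and $x(i)$, because each party can apply its own factor. So Theorem 2 does not depend on limited precision.

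### B.8 Proof of Theorem 2

Let the algorithm make $Q$ queries. Clearly $Q\ge1$. We may assume that its output always lies in $\mathcal D$. The argument is the same for both domains.

**The first term.** Given $a,b\in\{0,1\}^d$, simulate the algorithm on

$$f(x)=-4\varepsilon\langle a+b,x\rangle.$$

If $a\cap b\ne\emptyset$, an $\varepsilon$-optimal point has $\langle a+b,x\rangle\ge7/4$. Otherwise every feasible point has $\langle a+b,x\rangle\le1$.

Bob sends $\langle b,x\rangle$ within $1/8$, which decides disjointness. The protocol has $O(Q)$ messages and $O(QS)$ qubits. By (C1), $Q^2S\operatorname{polylog}Q=\Omega(d)$, and so $Q=\tilde\Omega(\sqrt{d/S})$.

**The second term.** Let $k\le\kappa/2$ be a positive integer. We give a protocol that decides whether $|a\cap b|\ge k$.

The parties keep a set $J$ of common elements found so far, and delete these elements from both inputs. They accept as soon as $|J|\ge k$. Otherwise they put $r=k-|J|$ and perform the following *trial*.

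1. They simulate the algorithm on
$$f(x)=\varepsilon r\|x\|_2^2-8\varepsilon\langle a+b,x\rangle.$$
This function satisfies Assumption 1, since $2\varepsilon r\le L$ and $16\varepsilon\le G$. Let $x$ be the output and $x^+$ its positive part.
2. They exchange their bits on $B=\{j:x_j\ge1/(8k)\}$, which has at most $8k$ elements. They move the common elements of $B$ to $J$.
3. With $O(1)$ bits, they estimate
$$\sigma=\sum_{j\notin B}x_j^+(a_j+b_j-1)$$
within $1/16$. They accept if the estimate exceeds $3/16$.

They reject if $O(\log d)$ trials pass without acceptance.

*Acceptance is always correct.* If they accept in step 3, then $\sigma>1/8$. Only common elements contribute positively to $\sigma$, and each contributes less than $1/(8k)$. So there are more than $k$ common elements.

*Progress.* Suppose that the original intersection has at least $k$ elements. Then the current intersection $I$ has at least $r$. The uniform distribution on $r$ of them is feasible and has value $-15\varepsilon$. With probability at least $2/3$, the output therefore satisfies

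$$r\|x\|_2^2-8\langle a+b,x\rangle\le-14.$$

Since $\langle a+b,x\rangle\le2$, this implies $\|x\|_2^2\le2/r$. It also implies $\langle a+b,x\rangle\ge7/4$, and hence

$$\sum_jx_j^+(a_j+b_j-1)\ge\frac34.$$

If the parties do not accept in step 3, then $\sigma\le1/4$, so $\sum_{j\in B\cap I}x_j\ge1/2$. By Cauchy–Schwarz,

$$|B\cap I|\ge\frac{1/4}{\|x\|_2^2}\ge\frac r8.$$

Thus each trial, with probability at least $2/3$ given the past, either accepts or reduces $r$ to at most $7r/8$. So $O(\log d)$ trials suffice with probability at least $2/3$.

*Cost.* The protocol communicates $O((QS+k)\log d)$ qubits. By (C2),

$$QS+k=\Omega\big(\sqrt{dk}/\log d\big).$$

Take $k=\lfloor\min\{\kappa/2,\ c_0d/\log^2d\}\rfloor$ for a small absolute constant $c_0$. Then the additive $k$ is at most half of the right-hand side. Also $k=\Omega(\kappa/\log^2d)$, because $\kappa\le d$. We conclude that $QS=\Omega(\sqrt{d\kappa}/\log^2d)$. ∎

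### B.9 Proof of Theorem 3

**Upper bound.** Use the phases of Algorithm 2 with $W=\{1,\dots,d\}$. Finite differences give $\bar g$ from $d+1$ values, and each directional derivative from two values. Words of $O(\lambda)$ bits give the required accuracy. The total is $\tilde O(d+\kappa)=\tilde O(d)$.

**Lower bound.** Put $\nu=2\sqrt{\ln d}$. Let $g=\xi+7\nu e_j$, where $\xi$ is a standard Gaussian vector and $j$ is uniform. Let

$$f(x)=-\frac\varepsilon\nu\langle g,x\rangle.$$

With probability at least $1-2/d$, we have $\|\xi\|_\infty\le\nu$. In that case $f$ is admissible, $g_j\ge6\nu$, and all other entries of $g$ are at most $\nu$ in absolute value. Every $\varepsilon$-optimal point then has $x_j\ge4/5$. So the algorithm identifies $j$ with probability at least $2/3-2/d$.

Fix its randomness. Its queries are adaptive linear measurements of $g$. By Gram–Schmidt, we may assume that their directions $q_1,\dots,q_Q$ are orthonormal.

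Let $P_j$ be the law of the answers given $j$, and let $P_0$ be their law when $g=\xi$. Given the past, the $t$-th answer is $N(7\nu q_{t,j},1)$ under $P_j$ and $N(0,1)$ under $P_0$. By the chain rule,

$$\sum_j\mathrm{KL}(P_0\,\|\,P_j)=\frac{49\nu^2Q}2.$$

By the inequalities of Pinsker and Jensen, the probability of identifying $j$ is at most $1/d+\sqrt{49\nu^2Q/(4d)}$. Hence $Q=\Omega(d/\log d)$. ∎

### B.10 Proof of Theorem 4

**Upper bound.** We may assume $H\le dG+L$. Start from $\tilde x=0$ and $E=dG$.

Suppose that the anchor has gap at most $E$. By (2) and the optimality of $x^*$,

$$\|\nabla f(\tilde x)\|_2\le H+\sqrt{2LE}.$$

Let $\bar g$ be the average of $\langle\nabla f(\tilde x),v\rangle v$ over

$$m_0=O\big(1+c\,\omega(H^2+LE)/E^2\big)$$

random sign matrices $v$, computed within $\theta/2$. By (F2), (F3) and Markov's inequality, $\|\bar g-\nabla f(\tilde x)\|_\circ\le\theta$ with probability at least $7/8$.

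Run Algorithm 1 with $\psi=\psi_0$. By Lemma 1, its output has gap at most $E/4$ with overall probability more than $1/2$. Repeat, select and halve $E$ as in Algorithm 2.

By Lemma 2, a query gives $\tilde\Omega(S)$ directional derivatives, or an entire batch if that is smaller. Since $\omega=O(d)$ and $E>\varepsilon$, one run costs

$$\tilde O\Big(\frac{m_0+Tm}S+T\Big)=\tilde O\Big(\frac dS\Big(\kappa+\frac{H^2}{\varepsilon^2}\Big)+\sqrt\kappa\Big)$$

queries. The classical algorithm uses finite differences in place of Lemma 2.

**Lower bound.** Let $k=\lfloor\kappa/9\rfloor$. By the Gilbert–Varshamov bound, there are $M=2^{\Omega(dk)}$ matrices $\Sigma\in\{\pm1\}^{d\times k}$ with pairwise Hamming distance at least $dk/4$. For each of them, let $Y$ be $\Sigma/(k\sqrt d)$, padded with zero columns.

Each $Y$ has nuclear norm at most $\sqrt k\,\|Y\|_2=1$. Distinct matrices satisfy $\|Y-Y'\|_2^2\ge1/k$.

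The function

$$f(X)=\frac L2\|X\|_2^2-L\langle X,Y\rangle$$

is admissible, has minimizer $Y$, and satisfies $\nabla f(Y)=0$. An $\varepsilon$-optimal $X$ has $\|X-Y\|_2^2\le2/\kappa<1/(4k)$, so it determines $Y$.

Give Bob a uniformly random $Y$, and let Alice run the algorithm. For each query, she sends the classical description of the query together with her $S$ qubits. Bob applies the oracle and returns the qubits.

By [20], if Bob sends $n$ qubits in total, Alice identifies one of $M$ equally likely messages with probability at most $4^n/M$. This holds regardless of the communication in the other direction. Hence $4^{QS}\ge2M/3$, which gives $Q=\Omega(d\kappa/S)$. ∎
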